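\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Pwr}{\mathcal{P}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\vC}{\bm{\mathcal{C}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}
\title[Mat\'ern Maneuver Spaces: Sharp Worst-Case Bounds]{Mat\'ern Maneuver Spaces for Nonparametric Adaptive Control:\\ the Worst-Case Cost of the State Dimension}
\author{Claude}
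\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang et al.\ approximate regular functional uncertainty in the maneuver space of an $\ell$-dimensional manifold $\calM\subset\RR^n$ to accuracy $\epsilon$ with $O(\epsilon^{-\ell/\bar s})$ kernel centers. The constant depends on $\calM$ and $n$. This paper determines what can be guaranteed uniformly over manifolds covered by a fixed, sufficiently large number of charts with $\alpha$ bounded derivatives. The kernel is the Mat\'ern kernel of noninteger order $\nu>1$, so that $\bar s=\nu+\ell/2$, and $n\ge 2\ell+2$. The answers are expressed through
\[
R=\max_{0\le J<\nu}h_J^{\nu-J}(h_0\cdots h_{J-1})^{\alpha},\qquad h_j=\min\{1,(n^j/N)^{1/\ell}\}.
\]
With the best $N$ centers on $\calM$, the worst interpolation error within distance $d\le1$ of $\calM$ has exact order $R+d$ on the unit ball of the maneuver space, and $N^{-1/2}R(R+d)$ on its regular subclass. The lower bounds for $d>0$ assume $\alpha\le\bar s$.

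We then consider a fully actuated and sufficiently damped plant, references on $\calM$ that may pause, and controllers with $N$ arbitrary regressors, convergent weights and bounded limiting gain. The minimax ultimate tracking error over the unit ball has exact order $N^{-1/2}R$. Consequently
\[
N\lesssim n^{\beta/\bar s}\,\epsilon^{-\ell/\bar s},\qquad \beta=\sum_{j\ge1}(\nu-\alpha j)_+,
\]
regressors suffice, and the power of $n$ cannot be lowered. The extremal manifolds are flat tori that depend on $N$ and $n$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
A nonparametric adaptive controller represents an unknown function by finitely many kernel sections. If their centers must fill a region of the state space $\RR^n$, their number grows exponentially with $n$. Wang, Niu, Moon, Willebeek-LeMair, Kurdila, L'Afflitto and Stilwell \cite{source} propose to place the centers on an $\ell$-dimensional manifold $\calM$ that approximately carries the reference motion. They take the uncertainty from the \textit{maneuver space}, which is the closed span of the kernel sections centered on $\calM$. Under a regularity condition on the uncertainty, $N$ centers give an error of order $N^{-\bar s/\ell}$ at every point of the state space, where $\bar s$ is the Sobolev order of the kernel restricted to $\calM$. This leads to their complexity estimate
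\begin{equation}\label{eq:source}
N\le C\,\epsilon^{-\ell/\bar s}
\end{equation}
for an ultimate tracking error $\epsilon$. See \cite[Theorem 5 and Corollary 3]{source}.

The exponent in \eqref{eq:source} is free of $n$ once $\bar s$ is fixed. The constant $C$, however, comes from trace and sampling inequalities for one particular embedding. To decide whether the curse of dimensionality has been removed, one needs to know how $C$ behaves when $n$ grows and the geometric bounds on the maneuver stay fixed. In addition, \cite[Section 6]{source} asks whether approximation errors are larger during the transient, when the state is far from $\calM$. We study both matters.

\subsection{The Problem Statement}\label{sec:problem}
Throughout, we fix integers $\ell\ge1$, $\alpha\ge1$ and $Q\ge11^\ell$, and a noninteger $\nu>1$. The state dimension $n\ge2\ell+2$ and the budget $N\ge1$ vary.

The kernel is the Mat\'ern kernel of order $\nu$,
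\begin{equation}\label{eq:kernel}
k(x,y)\triangleq\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-\|x-y\|^2/(4u)}\,du,\qquad x,y\in\RR^n.
\end{equation}
It is given by the same formula in every dimension, and $k(x,x)=1$. Its reproducing kernel Hilbert space (RKHS) $\calK$ is the Sobolev space of order $s=\nu+n/2$. The reduced smoothness $\bar s=s-(n-\ell)/2$ of \cite{source} is therefore $\nu+\ell/2$.

\begin{defn}
The class $\Mn$ consists of the compact, connected, smooth, embedded $\ell$-dimensional manifolds $\calM\subset\RR^n$ that are unions of at most $Q$ sets $\gamma([0,1]^\ell)$, where each chart $\gamma$ is of class $C^\alpha$ and
\[
\|\partial^\kappa\gamma(t)\|\le1\qquad\text{for all }t\text{ and }1\le|\kappa|\le\alpha.
\]
The norm is the Euclidean norm of $\RR^n$.
\end{defn}

For a closed path, $\alpha=1$ bounds the period and the speed, and $\alpha=2$ also bounds the acceleration.

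Let $\mu$ be the volume measure of $\calM$, normalized to have mass one. Define
\[
\calK_\calM\triangleq\overline{\operatorname{span}}\{k(\cdot,y):y\in\calM\},\qquad
Lv\triangleq\int_\calM k(\cdot,y)v(y)\,\mu(dy)\in\calK_\calM.
\]
We use two uncertainty classes,
\[
\calC_0\triangleq\{f\in\calK_\calM:\|f\|_\calK\le1\},\qquad
\calC_1\triangleq\{Lv:\|v\|_{L^2(\mu)}\le1\}\subset\calC_0.
\]
The second is the normalized form of the regularity condition in \cite{source}.

For a finite set $\Xi$, let $\Pi_\Xi$ be the orthogonal projection onto $\calK_\Xi\triangleq\operatorname{span}\{k(\cdot,\xi):\xi\in\Xi\}$. For $0\le d\le\infty$, let $\calM_d\triangleq\{x:\dist(x,\calM)\le d\}$. The best interpolation error attainable on $\calM_d$ with $N$ centers on $\calM$ is
\begin{equation}\label{eq:E}
E_i(N,d;\calM)\triangleq\inf_{\substack{\Xi\subset\calM\\ \#\Xi\le N}}\ \sup_{f\in\calC_i}\ \sup_{x\in\calM_d}|f(x)-(\Pi_\Xi f)(x)|,\qquad i=0,1.
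\end{equation}
The global pointwise bound of \cite{source} is an estimate of $E_1(N,\infty;\calM)$. Our question is the following.

\medskip
\begin{center}
\parbox{3.7in}{\textit{In the worst case over $\calM\in\Mn$, how do the approximation error and the ultimate tracking error depend on the budget $N$, the state dimension $n$, and the distance $d$ to the manifold?}}
\end{center}
\medskip

\subsection{The Contributions}
Put $q\triangleq\lfloor\nu\rfloor$ and $h_j\triangleq\min\{1,(n^j/N)^{1/\ell}\}$ for $0\le j\le q$. We introduce the rate functions
\begin{equation}\label{eq:R}
R_J\triangleq h_J^{\nu-J}\prod_{j=0}^{J-1}h_j^\alpha,\qquad
R(N,n)\triangleq\max_{0\le J\le q}R_J,\qquad
S(N,n)\triangleq\frac{R(N,n)}{\sqrt N}.
\end{equation}
For fixed $n$, the order of $R$ is $N^{-\nu/\ell}$ and that of $S$ is $N^{-\bar s/\ell}$. In the results below, no constant depends on $N$, $n$ or $d$.

\begin{enumerate}
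\item \textit{Pointwise errors.} If $d=0$ or $\alpha\le\bar s$, the suprema of $E_0$ and $E_1$ over $\Mn$ have the exact orders
\[
R+\min\{d,1\}\qquad\text{and}\qquad S\cdot(R+\min\{d,1\}).
\]
This is Theorem \ref{th:pointwise}. Thus, for $\alpha\le\bar s$, the exponent $\bar s$ of the global bound in \cite{source} cannot be raised uniformly over $\Mn$, even for curves in $\RR^4$. The worst error at unit distance from the manifold exceeds the worst error on it by a factor of order $1/R$. Without the regularity condition there is no uniform global convergence at all.

\item \textit{Tracking errors.} For the fully actuated, damped plant of Section \ref{sec:control} and references on $\calM$ that may pause, the minimax ultimate tracking error has order $S$ on $\calC_0$ and $S^2$ on $\calC_1$. The minimum is over all controllers with $N$ regressors, convergent weights and bounded limiting gain. This is Theorem \ref{th:tracking}.

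\item \textit{Complexity.} For that tracking problem on $\calC_0$, the best constant in \eqref{eq:source} that is valid on all of $\Mn$ has order $n^{\beta/\bar s}$, where
\begin{equation}\label{eq:beta}
\beta\triangleq\sum_{j\ge1}(\nu-\alpha j)_+.
\end{equation}
The dependence on $n$ is polynomial, and it disappears exactly when $\alpha>\nu$. If the constant must be independent of $n$, then $\bar s$ has to be replaced by $\min\{\nu,\alpha\}+\ell/2$. This is Corollary \ref{cor:complexity}.
\end{enumerate}

The manifolds in our lower bounds depend on $N$ and $n$. The bounds limit guarantees that are based on the data $\ell,\alpha,Q$. They make no assertion about the limit $N\to\infty$ on one fixed smooth manifold.

\begin{example}[A closed path with bounded acceleration]
Let $\ell=1$, $\alpha=2$ and $\nu=5/2$, so that $\bar s=3$. Then
\[
S(N,n)=\begin{cases}
N^{-5/2},& N\le n,\\
n^{3/2}N^{-4},& n\le N\le n^{3/2},\\
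N^{-3},& N\ge n^{3/2}.
\end{cases}
\]
The maneuver is one-dimensional, yet in the worst case the global error on $\calC_1$ reaches the rate $N^{-3}$ only after about $n^{3/2}$ centers have been placed.
\end{example}

\subsection{Relevant Research and Literature}
The closest work is \cite{source}. Its rates rest on the Sobolev estimates of Fuselier and Wright \cite{FW} for restricted kernels and on Schaback's doubling argument \cite{schaback}. Hangelbroek, Rieger and Wright \cite{HRW} have since obtained further estimates on embedded manifolds, including estimates in norms stronger than the native norm. All of these concern a fixed embedding and do not track $n$.

Bounds that are explicit in the dimension exist in other forms. Takhanov \cite{takhanov} bounds kernel widths by covering radii. In our setting this gives a width of order at most $N^{-1/\ell}$ for every $n$, which is the case $\alpha=1$, $N\le n$ of our upper bound $R$. Wang, Li and Darve \cite{WLD} show that the numerical rank of radial kernels on full-dimensional domains grows polynomially in $n$ at fixed accuracy. Altschuler and Parrilo \cite{AP} treat algebraic varieties. In adaptive control, Boffi, Tu and Slotine \cite{BTS} obtain polynomial dependence on the dimension with random features, at a Monte Carlo rate. We know of no earlier publication with matching bounds in $(N,n)$ for maneuver spaces, on or off the manifold.

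Several of our tools are borrowed. The expansion in Section \ref{sec:upper} is the multivariate Abel--Goncharov formula; see \cite{CMS}. The passage from subspaces to centers uses the greedy argument of DeVore, Petrova and Wojtaszczyk \cite{DPW}, applied to kernels in \cite{SH}, and the sampling theorem of \cite{DKU}. The gain of $N^{-1/2}$ from general regressors is Kashin's phenomenon \cite{kashin}, which we obtain from \cite{CP} by a standard dyadic discretization. The shift argument in Theorem \ref{th:off} is a discrete form of an argument of Borwein and Erd\'elyi \cite{BE}. The smoothed deadzone comes from \cite{BTS}, and the evaluation of regressors along the reference from \cite{SaH}. The new ingredients are the use of the $q+1$ scales $h_j$ in the expansion and the tori that show these scales to be optimal.

\section{Background}

\subsection{Symbols and Notation}\label{sec:notation}
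We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\ell,\alpha,\nu,Q$. In Section \ref{sec:control}, $C$ may also depend on the fixed gains $a$ and $G$. We write $A\sim B$ if both inequalities hold. We put
\[
\theta\triangleq\nu-q\in(0,1),\qquad \Lambda\triangleq(2(\nu-1))^{-1/2}.
\]
Multilinear maps carry their operator norms.

The function $R$ is nonincreasing in $N$ and nondecreasing in $n$. It satisfies
\begin{equation}\label{eq:doubling}
R(1,n)=1,\qquad R(N,n)\le c^{(\nu+\alpha q)/\ell}R(cN,n)\quad\text{for }c\ge1.
\end{equation}
Hence each upper bound that we prove with a budget of $CN$ also holds with a budget of $N$, after a change of constant. For $N<C$ the zero approximation suffices.

\subsection{Feature Maps, Power Functions, and Eigenvalues}
Let $U$ be a random variable with density $u^{\nu-1}e^{-u}/\Gamma(\nu)$, and let $Z\triangleq1/(2U)$. Then
\begin{equation}\label{eq:mixture}
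k(x,y)=\EE\, e^{-Z\|x-y\|^2/2},\qquad \EE Z=\Lambda^2.
\end{equation}
The feature map $\Psi(x)\triangleq k(\cdot,x)$ has smoothness bounds that do not involve $n$. The proof is in Section \ref{app:feature}.

\begin{lemma}\label{lem:feature}
The map $\Psi:\RR^n\to\calK$ is of class $C^q$. It is $\Lambda$-Lipschitz, and
\[
\|D^j\Psi(x)\|\lesssim1\quad(0\le j\le q),\qquad
\|D^q\Psi(x)-D^q\Psi(y)\|\lesssim\|x-y\|^\theta.
\]
\end{lemma}

The power function $\Pwr_\Xi(x)\triangleq\|(I-\Pi_\Xi)\Psi(x)\|_\calK$ is at most one and is $\Lambda$-Lipschitz. The reproducing property gives
\begin{equation}\label{eq:power}
|f(x)-(\Pi_\Xi f)(x)|\le\Pwr_\Xi(x)\,\|f-\Pi_\Xi f\|_\calK.
\end{equation}

The adjoint of $L:L^2(\mu)\to\calK$ is the restriction $f\mapsto f|_\calM$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L^*L$, which is the integral operator on $L^2(\mu)$ with kernel $k$. Since $LL^*=\int\Psi(x)\otimes\Psi(x)\,\mu(dx)$, Ky Fan's principle gives
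\begin{equation}\label{eq:tail}
\sum_{i>N}\lambda_i\le\int_\calM\dist(\Psi(x),V)^2\,\mu(dx)
\quad\text{for every }V\subset\calK\text{ with }\dim V\le N.
\end{equation}

\subsection{Two Results from Approximation Theory}
We use the following published theorems. Their constants are universal.

\smallskip
\noindent\textbf{(DKU)} \cite[Theorem 1]{DKU}. There is an integer $c$ with the following property. Let a separable RKHS have a kernel of finite trace with respect to $\mu$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For each $N$ there is a linear algorithm that uses $cN$ function values and whose squared $L^2(\mu)$ error on the unit ball is at most $2N^{-1}\sum_{i>N}\lambda_i$.

\smallskip
\noindent\textbf{(CP)} \cite{CP}. Let $g_1,\dots,g_K$ lie in the unit ball of a real Hilbert space, and let $m\ge1$. There is a subspace $Y\subset\RR^K$ of dimension less than $m$ such that, for every $f$ in the Hilbert space,
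\[
\dist_{\infty}\big((\langle f,g_i\rangle)_{i=1}^K,\,Y\big)\le C\sqrt{\frac{\log(1+K/m)}{m}}\;\|f\|.
\]
This is the dual form of the Carl--Pajor bound on the Gelfand numbers of operators from $\ell_1^K$ to a Hilbert space. For $m>K$ it is trivial.

\section{Upper Bounds in Maneuver Spaces}\label{sec:upper}

\subsection{A Multilevel Decomposition}
The $j$th derivative of $\Psi$ at one point spans up to $n^j$ directions in $\calK$. With a budget of $N$, it can therefore be stored at about $N/n^j$ points, which form a mesh of width $h_j$. We store each derivative on its own mesh.

Let $\calD_j$ be the partition of $[0,1]^\ell$ into congruent dyadic cubes with side in $(h_j/2,h_j]$. The cubes are half-open, except at the upper faces of $[0,1]^\ell$. Since $h_0\le\dots\le h_q$, the partitions are nested and $\calD_0$ is the finest. Also $\#\calD_j\le2^\ell h_j^{-\ell}$. For a function $g$ on $[0,1]^\ell$ with values in a normed space, put
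\[
\|g\|_*\triangleq\sup_t\|g(t)\|+h_0^\theta\sup_{t\ne t'}\frac{\|g(t)-g(t')\|}{\|t-t'\|^\theta},
\]
where $t$ and $t'$ in the second supremum lie in a common cube of $\calD_0$. If $g$ is $A$-Lipschitz on each such cube, the second term is $\lesssim h_0A$. If $B$ takes values in the $j$-linear maps, then
\begin{equation}\label{eq:product}
\|B[w_0,\dots,w_{j-1}]\|_*\le\|B\|_*\|w_0\|_*\cdots\|w_{j-1}\|_*.
\end{equation}

\begin{theorem}\label{th:multilevel}
Let $\gamma$ be one of the charts of $\calM\in\Mn$. Then $\Psi\circ\gamma=F+H$, where $F$ takes its values in a subspace of $\calK$ of dimension $\lesssim N$, and $\|H\|_*\lesssim R(N,n)$.
\end{theorem}

\begin{proof}
On each cube of $\calD_j$, let $p_j$ be the Taylor polynomial of $\gamma$ of degree $\alpha-1$ at the center. Its derivatives of positive order are $\lesssim1$. Moreover $\|\gamma-p_j\|\lesssim h_j^\alpha$ and $\|D(\gamma-p_j)\|\lesssim h_j^{\alpha-1}$ on the cube. Hence $\|\gamma-p_j\|_*\lesssim h_j^\alpha$.

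\smallskip
\noindent\underline{The expansion.}
For $\tau=(\tau_0,\dots,\tau_{q-1})\in[0,1]^q$, define functions of $t$ by
\[
z_0\triangleq\gamma,\qquad w_j\triangleq z_j-p_j\quad(j\le q),\qquad z_{j+1}\triangleq p_j+\tau_jw_j\quad(j<q).
\]
Each $z_j$ is a convex combination of $\gamma,p_0,\dots,p_{j-1}$ whose weights depend only on $\tau_0,\dots,\tau_{j-1}$. Therefore
\begin{equation}\label{eq:w}
\|w_j\|_*\lesssim h_j^\alpha\qquad(0\le j\le q).
\end{equation}
For $j<q$, the fundamental theorem of calculus gives
\begin{align*}
D^j\Psi(z_j)[w_0,\dots,w_{j-1}]&=D^j\Psi(p_j)[w_0,\dots,w_{j-1}]\\
&\quad+\int_0^1D^{j+1}\Psi(z_{j+1})[w_0,\dots,w_j]\,d\tau_j.
\end{align*}
We apply this for $j=0,\dots,q-1$. With integrals over $[0,1]^q$, the result is
\begin{equation}\label{eq:AG}
\begin{split}
\Psi\circ\gamma&=\sum_{j=0}^q\int D^j\Psi(p_j)[w_0,\dots,w_{j-1}]\,d\tau\\
&\quad+\int\big(D^q\Psi(z_q)-D^q\Psi(p_q)\big)[w_0,\dots,w_{q-1}]\,d\tau.
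\end{split}
\end{equation}

\smallskip
\noindent\underline{The part of low rank.}
If $n^j\le N$, let $A_j$ be, on each cube of $\calD_j$, the Taylor polynomial of degree $q-j$ of the map $t\mapsto D^j\Psi(p_j(t))$ at the center. If $n^j>N$, let $A_j\triangleq0$. Set
\[
F\triangleq\sum_{j=0}^q\int A_j[w_0,\dots,w_{j-1}]\,d\tau.
\]
If $n^j\le N$, then $A_j$ has $\lesssim h_j^{-\ell}=N/n^j$ coefficients in total. Each coefficient is a $j$-linear map on $\RR^n$, so its values span a space of dimension at most $n^j$. The values of $F$ lie in the sum of these spaces, which has dimension $\lesssim N$.

\smallskip
\noindent\underline{The remainder.}
By Lemma \ref{lem:feature} and the chain rule, on each cube of $\calD_j$ the derivatives of $D^j\Psi(p_j)$ of orders $0,\dots,q-j$ are bounded and $\theta$-H\"older, with constants $\lesssim1$. We claim that
\begin{equation}\label{eq:Aj}
\|D^j\Psi(p_j)-A_j\|_*\lesssim h_j^{\nu-j}.
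\end{equation}
If $n^j>N$, this holds because $h_j=1$. Otherwise Taylor's theorem bounds the supremum of the difference by $Ch_j^{\nu-j}$. For $j<q$ it also bounds the Lipschitz constant on each cube by $Ch_j^{\nu-j-1}$. For $j=q$ the H\"older constant is $\lesssim1$. Since $h_0\le h_j$, the claim follows in both cases.

The functions $z_q$ and $p_q$ have Lipschitz constants $\lesssim1$ on the cubes of $\calD_0$. Lemma \ref{lem:feature} and \eqref{eq:w} therefore give
\begin{equation}\label{eq:last}
\|D^q\Psi(z_q)-D^q\Psi(p_q)\|_*\lesssim h_q^{\alpha\theta}+h_0^\theta\lesssim h_q^{\nu-q}.
\end{equation}
Subtract $F$ from \eqref{eq:AG} and use \eqref{eq:product}, \eqref{eq:w}, \eqref{eq:Aj} and \eqref{eq:last}. This gives $\|H\|_*\lesssim R_0+\dots+R_q$.
\end{proof}

\subsection{Centers and Regressors}

\begin{theorem}\label{th:upper}
Let $\calM\in\Mn$ and $N\ge1$, and write $R=R(N,n)$ and $S=S(N,n)$.
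\begin{enumerate}
\item The eigenvalues satisfy $\lambda_N\lesssim S^2$.
\item There is a set $\Xi\subset\calM$ of at most $N$ centers such that
\[
\sup_{x\in\calM}\Pwr_\Xi(x)\lesssim R,\qquad\|(I-\Pi_\Xi)L\|\lesssim S.
\]
\item There is a subspace $Y\subset C(\calM)$ of dimension at most $N$ such that
\[
\dist_{C(\calM)}(f|_\calM,Y)\lesssim S\|f\|_\calK\qquad\text{for all }f\in\calK.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:multilevel} to each chart and use \eqref{eq:doubling}. For every $m\ge1$ we obtain a subspace $V_m\subset\calK$ with
\begin{equation}\label{eq:width}
\dim V_m\le m,\qquad \sup_{x\in\calM}\dist(\Psi(x),V_m)\lesssim R(m,n).
\end{equation}

(1) By \eqref{eq:tail} and \eqref{eq:width}, $N\lambda_{2N}\le\sum_{i>N}\lambda_i\lesssim R^2$. Now use \eqref{eq:doubling}.

(2) Section \ref{app:greedy} derives from \eqref{eq:width} that $N$ greedy centers give $\sup_\calM\Pwr_\Xi\lesssim R$. For the second bound, take adjoints:
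\[
\|(I-\Pi_\Xi)L\|=\sup\{\|g\|_{L^2(\mu)}:\|g\|_\calK\le1,\ g|_\Xi=0\}.
\]
A linear algorithm returns zero for a function that vanishes at its nodes. If $\Xi$ contains the nodes given by (DKU) for the restriction of $k$ to $\calM$, the supremum is therefore $\lesssim N^{-1/2}R=S$. Neither quantity increases when centers are added, so we take the union of the two sets.

(3) Fix a chart and write $\Psi\circ\gamma=F+H$ as in Theorem \ref{th:multilevel}. The functions $\langle f,F(\cdot)\rangle$, $f\in\calK$, lie in a space of dimension $\lesssim N$.

On each cube of the $i$th dyadic refinement of $\calD_0$, let $H^{(i)}$ equal the value of $H$ at the center. Put $H_0\triangleq H^{(0)}$ and $H_i\triangleq H^{(i)}-H^{(i-1)}$. The bound on $\|H\|_*$ shows that $H=\sum_{i\ge0}H_i$ uniformly and that $\sup_t\|H_i(t)\|\lesssim2^{-i\theta}R$. Each $H_i$ is constant on each of at most $2^{(i+1)\ell}N$ cubes.

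Apply (CP) to the values of $H_i$ with $m=\lceil N/(i+1)^2\rceil$. This gives a space of step functions, of dimension less than $N/(i+1)^2$, that approximates $\langle f,H_i(\cdot)\rangle$ uniformly with error
\[
\lesssim2^{-i\theta}(i+1)^{3/2}N^{-1/2}R\,\|f\|_\calK.
\]
The dimensions sum to less than $2N$, and the errors sum to $\lesssim S\|f\|_\calK$.

Assign to each point of $\calM$ one chart and one preimage. We obtain a space $Y'$ of bounded functions on $\calM$, of dimension $\lesssim N$, with the required error. To make its elements continuous, let $\chi_1,\chi_2,\dots$ be a finite continuous partition of unity on $\calM$, with $\chi_i$ supported within distance $S$ of a point $x_i\in\calM$. The operator $g\mapsto\sum_ig(x_i)\chi_i$ has norm one in the uniform norm, and it changes $f|_\calM$ by at most $\Lambda S\|f\|_\calK$. Let $Y$ be the image of $Y'$.
\end{proof}

\section{Lower Bounds in Maneuver Spaces}\label{sec:lower}

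\subsection{A Family of Flat Tori}\label{sec:tori}
A torus in $\RR^n$ that is parametrized by harmonics in orthogonal planes has at most $n/2$ frequencies. The kernel, however, also responds to sums of these frequencies. We choose them as the digits of a mixed radix system, so that their sums fill a large cube.

Fix an integer $K\ge1$. In this subsection $h_j$ and $R_J$ are computed with $K$ in place of $N$. If $n\ge4(\ell+q+1)$, choose $J$ with $R_J=R(K,n)$. Otherwise choose $J=0$. In the latter case $h_j\sim h_0$ for all $j$, so $R_0\sim R(K,n)$. Put $\eta\triangleq\frac12(4q)^{-1/\ell}$ and define
\[
T_J\triangleq3\lceil\eta^{-q}/h_J\rceil,\qquad
b_j\triangleq\lceil\eta h_{j+1}/h_j\rceil,\qquad
T_j\triangleq b_jT_{j+1}\qquad(0\le j<J).
\]
Since $1\le h_{j+1}/h_j\le n^{1/\ell}$, we have
\begin{equation}\label{eq:T}
T_j\sim h_j^{-1},\qquad (T_0/3)^\ell\ge K,\qquad b_j^\ell\le\frac n{4q}.
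\end{equation}
Let $\calB\subset\mathbb Z^\ell$ be the set of frequencies
\begin{equation}\label{eq:digits}
\omega=m_J+\sum_{j<J}T_{j+1}m_j,\qquad m_J\in\{1,\dots,T_J\}^\ell,\quad m_j\in\{1,\dots,b_j\}^\ell.
\end{equation}
By the uniqueness of mixed radix expansions, $\calB$ is a lattice cube with $T_0$ points on each side. It is contained in $[1,(q+1)T_0]^\ell$.

Put $c_j\triangleq(qb_j^\ell)^{-1/2}T_j^{-\alpha}$. For $\zeta\in\calB$, $\delta\ge0$ and $t\in(\RR/2\pi\mathbb Z)^\ell$, define
\begin{equation}\label{eq:torus}
\gamma_\delta(t)\triangleq\Big(e^{\ii t_1},\dots,e^{\ii t_\ell},\
\big(c_je^{\ii T_{j+1}m\cdot t}\big)_{j<J,\ m\in\{1,\dots,b_j\}^\ell},\
\delta e^{\ii\zeta\cdot t}\Big).
\end{equation}
There are $2\ell+2+2\sum_{j<J}b_j^\ell\le n$ real coordinates, so we regard $\gamma_\delta$ as a map into $\RR^n$. We denote its image by $\calM^\delta$. The last coordinate is needed only in Section \ref{sec:off}.

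The quantity $k(\gamma_{\delta'}(t),\gamma_\delta(t'))$ depends only on $t-t'$. We write it as $\varphi_{\delta,\delta'}(t-t')$, and we denote the Fourier coefficients of this even function by $\hat\varphi_{\delta,\delta'}(\omega)$.

\begin{lemma}\label{lem:tori}
Let $0\le\delta\le((q+1)T_0)^{-\alpha}$. Then $\calM^\delta\in\Mn$, and the eigenvalues of $L^*L$ for $\calM^\delta$ are the numbers $\hat\varphi_{\delta,\delta}(\omega)$, $\omega\in\mathbb Z^\ell$. Moreover,
\begin{align}
\hat\varphi_{\delta,\delta}(\omega)&\gtrsim S(K,n)^2&&\text{for all }\omega\in\calB,\label{eq:f1}\\
\hat\varphi_{\delta,\delta'}(\zeta)&\gtrsim\delta\delta'&&\text{for }0\le\delta'\le2,\label{eq:f2}\\
\hat\varphi_{\delta,\delta}(\zeta)&\le\hat\varphi_{0,0}(\zeta)+2\Lambda^2\delta^2.\label{eq:f3}
\end{align}
In particular, $\lambda_{2K}\gtrsim S(K,n)^2$.
\end{lemma}

\begin{proof}
The first $\ell$ coordinates make $\gamma_\delta$ an embedding. For $1\le|\kappa|\le\alpha$,
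\[
\|\partial^\kappa\gamma_\delta\|^2\le1+\sum_{j<J}b_j^\ell c_j^2T_j^{2\alpha}+\delta^2((q+1)T_0)^{2\alpha}\le3.
\]
Since $2\pi\sqrt3<11$, the charts $t\mapsto\gamma_\delta(2\pi(m+t)/11)$, $m\in\{0,\dots,10\}^\ell$, show that $\calM^\delta\in\Mn$. The induced metric is constant in $t$, so $\mu$ is normalized Haar measure. Hence $L^*L$ is convolution with $\varphi_{\delta,\delta}$.

By \eqref{eq:mixture}, $\varphi_{\delta,\delta'}(t)$ is the expectation of the product
\begin{equation}\label{eq:factors}
\begin{split}
\prod_{i=1}^\ell e^{Z(\cos t_i-1)}
&\cdot\prod_{j<J}\exp\Big(Zc_j^2\sum_m\big(\cos(T_{j+1}m\cdot t)-1\big)\Big)\\
&\cdot e^{-Z(\delta^2+\delta'^2)/2}\,e^{Z\delta\delta'\cos(\zeta\cdot t)}.
\end{split}
\end{equation}
Expanding the exponentials shows that every factor has nonnegative Fourier coefficients. A Fourier coefficient of the product is therefore at least any single term of the corresponding convolution sum. We may also restrict the expectation to any event.

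For \eqref{eq:f1}, restrict to $10T_J^2\le Z\le20T_J^2$. This event has probability $\gtrsim T_J^{-2\nu}$. On $[-\pi,\pi]$ we have $-t^2/2\le\cos t-1\le-2t^2/\pi^2$ and $\cos mt\ge1-m^2t^2/2$. For $1\le m\le T_J$ these give
\[
\int_{-\pi}^\pi e^{Z(\cos t-1)}\cos mt\,dt\ge Z^{-1/2}-5m^2Z^{-3/2}\ge\tfrac12Z^{-1/2}.
\]
So the first product in \eqref{eq:factors} has a coefficient $\gtrsim T_J^{-\ell}$ at $m_J$. Next, $Zc_j^2b_j^\ell\le20$. The linear term of the exponential then shows that the $j$th factor of the second product has a coefficient at least $e^{-20}Zc_j^2/2$ at $T_{j+1}m_j$. For $\delta'=\delta$, the last factor has mean at least $e^{-Z\delta^2}\ge e^{-20}$. For $\omega$ as in \eqref{eq:digits} we conclude that
\begin{align*}
\hat\varphi_{\delta,\delta}(\omega)&\gtrsim T_J^{-2\nu-\ell}\prod_{j<J}T_J^2\,b_j^{-\ell}\,T_j^{-2\alpha}\\
&=T_0^{-\ell}\Big(T_J^{-(\nu-J)}\prod_{j<J}T_j^{-\alpha}\Big)^2\sim\frac{R_J^2}K,
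\end{align*}
by \eqref{eq:T}. This is \eqref{eq:f1}. The bound on $\lambda_{2K}$ follows because $\#\calB\ge3K$.

For \eqref{eq:f2}, restrict to $1\le Z\le2$. Use the linear term of $e^{Z\delta\delta'\cos(\zeta\cdot t)}$ and the constant terms of all the other exponentials.

For \eqref{eq:f3}, note that when $\delta'=\delta$ the last factor lies in $[1-2Z\delta^2,1]$ and the others lie in $[0,1]$. Thus $|\varphi_{\delta,\delta}-\varphi_{0,0}|\le2\delta^2\,\EE Z$.
\end{proof}

\begin{remark}
These tori are flat, and their metrics are uniformly equivalent to the standard metric. If $\alpha\ge2$, Taylor's theorem gives $\dist(y-x,T_x\calM^\delta)\lesssim\|y-x\|^2$ for $x,y\in\calM^\delta$. Their reach is then $\gtrsim1$ by \cite[Theorem 4.18]{federer}. Bounds on volume, curvature and reach therefore do not exclude them.
\end{remark}

\subsection{Errors Away from the Manifold}\label{sec:off}
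We now tune the last harmonic in \eqref{eq:torus}. Its amplitude will be large enough for the maneuver space to contain a function that grows linearly away from $\calM$, and too small for $N$ centers on $\calM$ to reproduce that growth.

\begin{theorem}\label{th:off}
Suppose that $\alpha\le\bar s$. For every $N\ge1$ there are $\calM\in\Mn$ and $f\in\calC_1$ with $\|f\|_\calK\sim S(N,n)$ that have the following property. If $\Xi\subset\calM$ has at most $N$ points, $g\in\calK_\Xi$ and $\|g\|_\calK\le3\|f\|_\calK$, then
\[
\sup_{x\in\calM_d}|f(x)-g(x)|\gtrsim d\,\|f\|_\calK\qquad\text{for all }0\le d\le1.
\]
\end{theorem}

\begin{proof}
We use the construction above with an integer $K\ge N$ that is chosen at the end. Write $S_K\triangleq S(K,n)$. No constant below depends on $K$.

\smallskip
\noindent\underline{The manifold and the function.}
Let $\calB'$ be the middle third of $\calB$, that is, the concentric lattice cube with $T_0/3$ points on each side. By \eqref{eq:T}, $\#\calB'\ge K$. The torus $\calM^0$ does not depend on $\zeta$, and by Theorem \ref{th:upper}(1) its $K$th eigenvalue is $\lesssim S_K^2$. We can therefore choose $\zeta\in\calB'$ with $\hat\varphi_{0,0}(\zeta)\lesssim S_K^2$.

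We have $K^{-1/2}R_0=h_0^{\bar s}\le h_0^\alpha$, and $R_j\le h_0^\alpha$ for $j\ge1$. Hence $S_K\lesssim T_0^{-\alpha}$. For a small constant $c>0$, the amplitude $\delta\triangleq cS_K$ satisfies the hypothesis of Lemma \ref{lem:tori}. Let $\calM\triangleq\calM^\delta$ and $f\triangleq Lv$, where $v(\gamma_\delta(t))\triangleq\cos(\zeta\cdot t)$. By \eqref{eq:f1} and \eqref{eq:f3},
\[
\|f\|_\calK^2=\tfrac12\hat\varphi_{\delta,\delta}(\zeta)\sim S_K^2.
\]

\smallskip
\noindent\underline{A bound for sparse exponential sums.}
Write $g=\sum_{i=1}^N\vartheta_ik(\cdot,\gamma_\delta(t^{i}))$ and $X(\omega)\triangleq\sum_i\vartheta_ie^{-\ii\omega\cdot t^{i}}$. Then
\[
\|g\|_\calK^2=\sum_{\omega\in\mathbb Z^\ell}\hat\varphi_{\delta,\delta}(\omega)|X(\omega)|^2.
\]
The assumption $\|g\|_\calK\le3\|f\|_\calK$ and \eqref{eq:f1} give $\sum_{\omega\in\calB}|X(\omega)|^2\lesssim1$.

Let $\mathcal X$ be the complex span of the sequences $\omega\mapsto e^{-\ii\omega\cdot t^{i}}$. It is invariant under shifts and has dimension at most $N$. Let $X_1,X_2,\dots$ be an orthonormal basis of its restriction to $\calB'$, for counting measure. Since $\sum_{\omega\in\calB'}\sum_i|X_i(\omega)|^2\le N$, some $\omega_0\in\calB'$ has $\sum_i|X_i(\omega_0)|^2\le N/K$. By the Cauchy--Schwarz inequality,
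\[
|X'(\omega_0)|^2\le\frac NK\sum_{\omega\in\calB'}|X'(\omega)|^2\qquad\text{for all }X'\in\mathcal X.
\]
Apply this to $X'=X(\cdot+\zeta-\omega_0)$. Since $\calB'+\zeta-\omega_0\subset\calB$, we get $|X(\zeta)|^2\lesssim N/K$. We now fix $K=CN$, with an integer constant $C$ so large that $|X(\zeta)|\le1/4$. By \eqref{eq:doubling}, $S_K\sim S(N,n)$.

\smallskip
\noindent\underline{The error on a neighboring torus.}
The torus $\calM^{\delta+d}$ lies in $\calM_d$. The Fourier coefficient of $(f-g)\circ\gamma_{\delta+d}$ at $\zeta$ is
\[
\hat\varphi_{\delta,\delta+d}(\zeta)\,\big(\tfrac12-X(\zeta)\big).
\]
By \eqref{eq:f2}, its modulus is $\gtrsim\delta d\sim d\|f\|_\calK$. The supremum of a function is at least the modulus of any of its Fourier coefficients.
\end{proof}

\subsection{Sharp Pointwise Error Bounds}

\begin{theorem}\label{th:pointwise}
Let $0\le d\le\infty$ and $\bar d\triangleq\min\{d,1\}$. Suppose that $d=0$ or $\alpha\le\bar s$. Under the assumptions of Section \ref{sec:problem}, with $R=R(N,n)$ and $S=S(N,n)$,
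\[
\sup_{\calM\in\Mn}E_0(N,d;\calM)\sim R+\bar d,\qquad
\sup_{\calM\in\Mn}E_1(N,d;\calM)\sim S\cdot(R+\bar d).
\]
The upper bounds hold for every $\alpha$ and $d$, with centers that do not depend on $d$.
\end{theorem}

\begin{proof}
The centers of Theorem \ref{th:upper}(2) satisfy $\Pwr_\Xi\le\min\{1,CR+\Lambda d\}$ on $\calM_d$. Also $\|f-\Pi_\Xi f\|_\calK$ is at most one on $\calC_0$ and is $\lesssim S$ on $\calC_1$. The upper bounds follow from \eqref{eq:power}.

For the lower bounds, first take $\calM=\calM^0$ with $K=N$, so that $\lambda_{2N}\gtrsim S^2$. Let $\Xi\subset\calM$ have at most $N$ points. For $x\in\calM$ the function $(I-\Pi_\Xi)\Psi(x)$ belongs to $\calK_\calM$, so the worst error at $x$ over $\calC_0$ equals $\Pwr_\Xi(x)$. By \eqref{eq:tail},
\[
E_0(N,0;\calM)^2\ge N\lambda_{2N}\gtrsim R^2.
\]
The worst error at $x$ over $\calC_1$ is the $L^2(\mu)$ norm of $k_\Xi(x,\cdot)$, where $k_\Xi(x,y)\triangleq\langle(I-\Pi_\Xi)\Psi(x),\Psi(y)\rangle$. The kernel $k-k_\Xi$ has rank at most $N$. By the Schmidt approximation theorem,
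\[
\sup_{x\in\calM}\|k_\Xi(x,\cdot)\|_{L^2(\mu)}^2\ge\iint k_\Xi^2\,d\mu\,d\mu\ge\sum_{i>N}\lambda_i^2\gtrsim NS^4=S^2R^2.
\]
This gives the terms $R$ and $SR$ for every $d$.

If $\alpha\le\bar s$, apply Theorem \ref{th:off} with $g=\Pi_\Xi f$. It gives $E_1\gtrsim S\bar d$ on the manifold constructed there. Dividing $f$ by its norm gives $E_0\gtrsim\bar d$. The larger of two lower bounds is at least half of their sum.
\end{proof}

\section{Nonparametric Adaptive Control and Complexity}\label{sec:control}

We consider the model problem of \cite{source} with $A=-aI$ and $B=I$,
\begin{equation}\label{eq:plant}
\dot x=-ax+u+f(x),\qquad\dot x_r=-ax_r+r,\qquad e\triangleq x-x_r.
\end{equation}
The damping $a\ge1+\Lambda$ is fixed and does not depend on $n$. The uncertainty $f=(f_1,\dots,f_n)$ lies in the vector-valued RKHS of the kernel $kI_n$, where $\|f\|^2=\sum_i\|f_i\|_\calK^2$. The class $\vC_0$ is the unit ball of $\calK_\calM^n$. The class $\vC_1$ consists of the functions $(Lv_1,\dots,Lv_n)$ with $\sum_i\|v_i\|_{L^2(\mu)}^2\le1$. Squaring and summing over components extends the scalar upper bounds to these classes with the same constants. Every $f\in\vC_0$ is $\Lambda$-Lipschitz.

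Let $0\le d\le1$. A \textit{reference in $\calM_d$} is a $C^1$ curve $x_r:[0,\infty)\to\calM_d$ with speed at most one. We also fix a gain bound $G\ge3\Lambda$.

\begin{defn}
A \textit{controller with $N$ regressors} consists of a continuous map $\phi:\RR^n\times\calM_d\to\RR^N$, chosen without knowledge of $f$, and any causal rule that generates weights $\Theta(t)\in\RR^{n\times N}$. It applies the input
\[
u=r-\Theta(t)\phi(x,x_r).
\]
A closed loop trajectory \textit{settles} if it exists for all time, $\Theta(t)$ has a limit $\Theta_\infty$, and $\hat f\triangleq\Theta_\infty\phi$ satisfies
\[
\|\hat f(x,y)-\hat f(y,y)\|\le G\|x-y\|\qquad\text{for all }x\in\RR^n,\ y\in\calM_d.
\]
The controller is \textit{admissible} for $\vC_i$ if the trajectory settles for every $f\in\vC_i$, every reference in $\calM_d$, and every initial error with $\|e(0)\|\le1$.
\end{defn}

Some such restrictions are needed if $N$ is to measure complexity. If the weights need not converge, one constant regressor generates every input. If the gain is unrestricted, the $n$ regressors $x_i-y_i$ give any accuracy by high gain feedback.

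\subsection{Tracking Errors and Uniform Approximation}
The next two lemmas compare the ultimate tracking error with a uniform approximation error. The first is the smoothed deadzone argument of \cite[Theorem 6.4]{BTS}, with constants that are free of $n$.

\begin{lemma}\label{lem:deadzone}
Let $f\in\vC_0$. Let $\phi$ be bounded, continuous, and Lipschitz in $x$ uniformly in $y$. Suppose that for some $\Theta^*$ and $\rho>0$,
\begin{equation}\label{eq:residual}
\|f(x)-\Theta^*\phi(x,y)\|\le\rho+\Lambda\|x-y\|\qquad\text{for all }x\in\RR^n,\ y\in\calM_d.
\end{equation}
Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z-4\rho^2)_+\}$, and use the learning law
\begin{equation}\label{eq:law}
\dot\Theta=\sigma'(\|e\|^2)\,e\,\phi(x,x_r)^T,\qquad\Theta(0)=0.
\end{equation}
Then, for every reference in $\calM_d$, the solution is global, $\Theta(t)$ converges, and
\[
\limsup_{t\to\infty}\|e(t)\|\le2\rho,\qquad\|\Theta_\infty\|_F\le2\|\Theta^*\|_F+\|e(0)\|,
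\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Let $V\triangleq\sigma(\|e\|^2)+\|\Theta-\Theta^*\|_F^2$, and abbreviate $\sigma'(\|e\|^2)$ to $\sigma'$. Since $\dot e=-ae+f(x)-\Theta\phi$ and $a\ge1+\Lambda$,
\[
\dot V=2\sigma'\big(-a\|e\|^2+e^T(f(x)-\Theta^*\phi)\big)
\le2\sigma'\big(-\|e\|^2+\rho\|e\|\big)\le-\sigma'\|e\|^2.
\]
The last step holds because $\sigma'=0$ unless $\|e\|>2\rho$. Thus $V\le V(0)\le\|e(0)\|^2+\|\Theta^*\|_F^2$. This bounds $e$, gives the stated bound for $\Theta(t)$ at all times, and shows that the solution is global.

The function $\sigma'\|e\|^2$ is integrable, and it dominates both $2\rho\,\sigma'\|e\|$ and $4\rho^2\sigma'$. So $\dot\Theta$ is integrable and $\Theta$ converges. Also $\sigma'$ is integrable in time, and it is uniformly continuous because $e$ and $\dot e$ are bounded. By Barbalat's lemma it tends to zero, which gives the ultimate bound.
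\end{proof}

\begin{lemma}\label{lem:pause}
There is a reference in $\calM_d$ such that, for every $f\in\vC_0$ and every controller whose trajectory settles,
\[
\sup_{y\in\calM_d}\|f(y)-\hat f(y,y)\|\le(2+a+\Lambda+G)\limsup_{t\to\infty}\|e(t)\|.
\]
\end{lemma}

\begin{proof}
Any two points of $\calM_d$ are joined by a piecewise smooth path in $\calM_d$. Hence there is a reference that rests for one unit of time at each point of a countable dense set, and does so infinitely often. Let $\epsilon\triangleq\limsup\|e(t)\|$, which we may assume finite. During a rest at $y$,
\begin{align*}
f(y)-\hat f(y,y)&=\dot e+ae-\big(f(x)-f(y)\big)\\
&\quad+\big(\hat f(x,y)-\hat f(y,y)\big)+(\Theta(t)-\Theta_\infty)\phi(x,y).
\end{align*}
Integrate over the rest, and let its starting time tend to infinity. The five terms on the right contribute at most $2\epsilon$, $a\epsilon$, $\Lambda\epsilon$, $G\epsilon$ and $0$. Continuity extends the bound to all $y\in\calM_d$.
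\end{proof}

\subsection{The Minimax Ultimate Tracking Error}
Take $d=0$ and define
\[
\calT_i(N;\calM)\triangleq\inf\ \sup\ \limsup_{t\to\infty}\|x(t)-x_r(t)\|.
\]
The infimum is over the controllers with $N$ regressors that are admissible for $\vC_i$. The supremum is over $f\in\vC_i$, references in $\calM$, and $\|e(0)\|\le1$.

\begin{theorem}\label{th:tracking}
For the plant \eqref{eq:plant}, under the assumptions of Section \ref{sec:problem},
\[
\sup_{\calM\in\Mn}\calT_0(N;\calM)\sim S(N,n),\qquad
\sup_{\calM\in\Mn}\calT_1(N;\calM)\sim S(N,n)^2.
\]
\end{theorem}

\begin{proof}
For $\vC_0$, let the regressors be a basis of the space $Y$ in Theorem \ref{th:upper}(3), evaluated at $y=x_r$. Since $f$ is $\Lambda$-Lipschitz, \eqref{eq:residual} holds with $\rho=CS$.

For $\vC_1$, add the restrictions to $\calM$ of the kernel sections at the centers in Theorem \ref{th:upper}(2). These reproduce $\Pi_\Xi f$ on $\calM$. The remainder has norm $\lesssim S$, so $Y$ approximates it with error $\lesssim S^2$. Thus \eqref{eq:residual} holds with $\rho=CS^2$. In both cases $\phi$ does not depend on $x$, so the gain condition holds. Lemma \ref{lem:deadzone} and \eqref{eq:doubling} give the upper bounds.

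For the lower bounds take $\calM=\calM^0$ with $K=N$, so that $\lambda_{N+1}\gtrsim S^2$. Fix an admissible controller. Let $Y$ be the span of the $N$ components of $y\mapsto\phi(y,y)$. By a dimension count, the span of the first $N+1$ eigenfunctions of $L^*L$ contains a unit vector $v$ such that $L^*Lv$ is orthogonal to $Y$ in $L^2(\mu)$. For $g\triangleq Lv$ we have
\[
\dist_{C(\calM)}(g|_\calM,Y)\ge\|g\|_{L^2(\mu)}\ge\max\big\{\lambda_{N+1},\ \lambda_{N+1}^{1/2}\|g\|_\calK\big\}.
\]
Choose $f=(g,0,\dots,0)\in\vC_1$ or $f=(g/\|g\|_\calK,0,\dots,0)\in\vC_0$. The first component of $y\mapsto\hat f(y,y)$ lies in $Y$. Lemma \ref{lem:pause} gives ultimate errors $\gtrsim S^2$ and $\gtrsim S$, respectively.
\end{proof}

The controller of \cite{source} uses kernel sections evaluated at the state. If $\phi(x)$ lists an orthonormal basis of $\calK_\Xi$, then \eqref{eq:law} is its learning law for the functional estimate, with unit gains. We call this the \textit{kernel controller}. The next theorem lets the reference leave $\calM$, as it does when $\calM$ supports the motion only approximately.

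\begin{theorem}\label{th:kernel}
Consider the plant \eqref{eq:plant} with references in $\calM_d$, where $0\le d\le1$.
\begin{enumerate}
\item For every $\calM\in\Mn$, the kernel controller with the centers of Theorem \ref{th:upper}(2) and a suitable deadzone is admissible. Its ultimate error is $\lesssim R+d$ on $\vC_0$ and $\lesssim S\cdot(R+d)$ on $\vC_1$. If $e(0)=0$, its limiting estimate satisfies $\|\hat f\|\le2\|f\|$.
\item Suppose that $\alpha\le\bar s$. There is $\calM\in\Mn$ with the following property. Consider any controller whose regressors span $\calK_\Xi$ for at most $N$ centers $\Xi\subset\calM$, and whose estimate converges to a limit with $\|\hat f\|\le3\|f\|$ whenever $e(0)=0$. Its worst ultimate error is $\gtrsim d$ on $\vC_0$ and $\gtrsim Sd$ on $\vC_1$.
\end{enumerate}
The two parts match when $d\ge R$.
\end{theorem}

\begin{proof}
(1) Choose $\Theta^*$ with $\Theta^*\phi=\Pi_\Xi f$. The residual $f-\Pi_\Xi f$ is $\Lambda$-Lipschitz. So \eqref{eq:residual} holds with $\rho$ equal to the upper bound in Theorem \ref{th:pointwise}. By orthonormality, $\|\Theta^*\|_F\le\|f\|$ and $\|\hat f\|=\|\Theta_\infty\|_F$. Lemma \ref{lem:deadzone} gives the ultimate bound and $\|\hat f\|\le2\|f\|+\|e(0)\|\le3$. The limiting gain is therefore at most $3\Lambda\le G$.

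(2) Take the manifold of Theorem \ref{th:off}. Let the first component of the uncertainty be the function from that theorem, or its normalization, and let the other components vanish. With $e(0)=0$ the trajectory settles, because $\hat f$ is $3\Lambda$-Lipschitz. Apply Theorem \ref{th:off} to the first component of $\hat f$, and then apply Lemma \ref{lem:pause}.
\end{proof}

\subsection{Complexity Estimates}

\begin{corollary}\label{cor:complexity}
For $0<\epsilon\le1$, let $N(\epsilon,n)$ be the least $N\ge1$ such that $\calT_0(N;\calM)\le\epsilon$ for all $\calM\in\Mn$. Let $\beta$ be as in \eqref{eq:beta}.
\begin{enumerate}
\item We have $N(\epsilon,n)\lesssim n^{\beta/\bar s}\epsilon^{-\ell/\bar s}$. For each $n$ there is an $\epsilon$ for which the reverse inequality holds.
\item We have $\sup_nN(\epsilon,n)\sim\epsilon^{-\ell/(\min\{\nu,\alpha\}+\ell/2)}$.
\end{enumerate}
If $\alpha\le\bar s$, both statements also hold for the least number of kernel centers that guarantees the global bound $E_1(N,\infty;\calM)\le\epsilon$.
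\end{corollary}

\begin{proof}
By Theorems \ref{th:tracking} and \ref{th:pointwise}, the worst error in either problem is $\sim S(N,n)$. It is nonincreasing in $N$.

(1) For each $J$, the logarithm of $N^{\nu/\ell}R_J$ is a piecewise affine function of $\log N\ge0$. Its pieces begin at $N=n^i$, $0\le i\le J$, and its final slope is $-(\alpha-1)J/\ell\le0$. Its maximum is therefore attained at one of these points. At $N=n^i$ we have $h_j=1$ for $j\ge i$, so
\[
N^{\nu/\ell}R_J=n^{\frac1\ell\sum_{j=1}^i(\nu-\alpha j)}.
\]
The exponent is largest at $i=\lfloor\nu/\alpha\rfloor\le q$. Hence $S(N,n)\le n^{\beta/\ell}N^{-\bar s/\ell}$, with equality at $N=n^{\lfloor\nu/\alpha\rfloor}$. This gives the upper bound. For the reverse inequality, let $\epsilon$ be a small constant multiple of $S(N,n)$ at that value of $N$.

(2) The function $R$ is nondecreasing in $n$. For $n\ge N$ we have $h_1=\dots=h_q=1$, and so $R=N^{-\min\{\nu,\alpha\}/\ell}$.
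\end{proof}

\begin{remark}
Two cases are especially simple. If $\alpha=1$, then $R_{J+1}/R_J=(h_{J+1}/h_J)^{\nu-J-1}\ge1$ for $J<q$. Thus $S=n^{\beta/\ell}N^{-\bar s/\ell}$ for all $N\ge n^q$, and the factor in $n$ persists however large the budget is.

If $\alpha=2<\nu$, then $(R_J/R_0)^\ell\le(n^{\nu-1}/N)^J$, while $R_1>R_0$ for $1<N<n^{\nu-1}$. For $N\ge2$ it follows that $S=N^{-\bar s/\ell}$ exactly when $N\ge n^{\nu-1}$.
\end{remark}

\section{Conclusions and Future Work}
For Mat\'ern kernels of noninteger order $\nu>1$, maneuver spaces over manifolds in $\Mn$ have a cost that is polynomial in the state dimension, and we have found the degree. It is zero exactly when the number of controlled derivatives of the manifold exceeds $\nu$. When $\alpha\le\bar s$, the exponent in the global estimate of \cite{source} is the best that holds uniformly over $\Mn$, and the regularity condition cannot be dropped from a uniform estimate. In that range the worst errors away from the manifold are larger than those on it.

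Several questions are not settled here. We have not treated integer $\nu$, or lower bounds off the manifold when $\alpha>\bar s$. For references exactly on $\calM$, the upper bounds for the kernel controller in Theorem \ref{th:kernel} exceed the minimax errors of Theorem \ref{th:tracking} by a factor $\sqrt N$, and we have not shown that kernel sections must lose this factor. The optimal regressors, and the centers obtained from (DKU), come from existence theorems. Finally, our tracking lower bounds use full actuation and references that pause. Underactuated plants, and references that never slow down, may allow smaller errors.

\section{Appendices}

\subsection{Smoothness of the Feature Map}\label{app:feature}
We prove Lemma \ref{lem:feature}. Conditionally on $Z$, let $W$ be a centered Gaussian vector in $\RR^n$ with covariance $ZI$. By \eqref{eq:mixture}, $k(x,y)=\EE e^{\ii W\cdot(x-y)}$. So $\Psi(x)\mapsto e^{\ii W\cdot x}$ extends to a real-linear isometry from $\calK$ into the square integrable complex random variables.

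We have $\EE Z^j<\infty$ for $j<\nu$. By dominated convergence, $\Psi$ is of class $C^q$, and $D^j\Psi(x)[v_1,\dots,v_j]$ corresponds to $\ii^je^{\ii W\cdot x}\prod_i(W\cdot v_i)$. Given $Z$, the variable $W\cdot v$ is normal with variance $Z\|v\|^2$. H\"older's inequality then gives
\[
\EE\Big[\prod_{i=1}^j|W\cdot v_i|^2\ \Big|\ Z\Big]\lesssim Z^j\prod_{i=1}^j\|v_i\|^2\qquad(j\le q+1).
\]
This bounds $D^j\Psi$ for $j\le q$. For $j=1$ the exact value is $\|D\Psi(x)\|^2=\EE Z=\Lambda^2$.

Let $\varrho\triangleq\|x-y\|$. Since $|e^{\ii W\cdot x}-e^{\ii W\cdot y}|\le\min\{2,|W\cdot(x-y)|\}$ and $0<\theta<1$,
\begin{align*}
\|D^q\Psi(x)-D^q\Psi(y)\|^2&\lesssim\EE\big[Z^q\min\{1,Z\varrho^2\}\big]\\
&\lesssim\int_0^\infty u^{\theta-1}\min\{1,\varrho^2/u\}\,du\lesssim\varrho^{2\theta}.
\end{align*}

\subsection{From Subspaces to Centers}\label{app:greedy}
We give the determinant argument of \cite{DPW} in the form needed for Theorem \ref{th:upper}. Starting from $\Xi_0=\emptyset$, let $\xi_{i+1}$ maximize $\Pwr_{\Xi_i}$ over $\calM$. Let $P_i$ be the maximum, and put $\Xi_{i+1}\triangleq\Xi_i\cup\{\xi_{i+1}\}$. The sequence $P_i$ is nonincreasing and bounded by one. Let $\varepsilon_m$ be the supremum in \eqref{eq:width}.

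Consider the Gram matrix of the $2m$ vectors $(I-\Pi_{\Xi_{2m}})\Psi(\xi_i)$, $2m<i\le4m$. By Gram--Schmidt orthogonalization, its determinant is $P_{2m}^2\cdots P_{4m-1}^2\ge P_{4m}^{4m}$. Its trace is at most $2mP_{2m}^2$. Each of the vectors is within $\varepsilon_m$ of $(I-\Pi_{\Xi_{2m}})V_m$, so the $m$ smallest eigenvalues sum to at most $2m\varepsilon_m^2$. Apply the inequality of arithmetic and geometric means to each half of the spectrum. It gives $P_{4m}^{4m}\le(2P_{2m}^2)^m(2\varepsilon_m^2)^m$, that is,
\[
P_{4m}^2\le2P_{2m}\varepsilon_m.
\]
By \eqref{eq:width} and \eqref{eq:doubling}, the ratios $r_i\triangleq P_{2^i}/R(2^i,n)$ satisfy $r_{i+1}^2\le Cr_i$ for $i\ge1$, and $r_0,r_1\lesssim1$. They are therefore all $\lesssim1$. Monotonicity and \eqref{eq:doubling} give $P_N\lesssim R(N,n)$ for every $N$.

\end{document}
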